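\documentclass[aps,prx,preprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=black,citecolor=black,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\intercal}

\begin{document}

\title{A linear regression solves the Markov decision process with multiplicative Gaussian rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the exact solution, stated by Yao and Sun and going back to Jacobson, of the finite-horizon Markov decision process with linear Gaussian transitions and a product of exponentiated quadratic rewards.
The function to be maximized at each step is, up to a constant, the joint density of two Gaussian vectors.
One linear regression then treats the noise and the action together: the regression coefficient gives the optimal gain, and a sum of three covariances gives the Riccati equation.
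No square is completed, no derivative is taken and no matrix inversion lemma is used.
The proof allows singular noise and shows that the optimum is unique among all randomized, history-dependent policies.
We also recover the additive solution as a limit, and show that the model-independent version of this limit holds under a moment condition but can fail without one.
\end{abstract}

\maketitle

\section{Introduction}

In a Markov decision process (MDP) with horizon $T$, a controller observes a state $s_k$, chooses an action $a_k$ and receives a reward $R^k(s_k,a_k)$, after which the state moves at random.
The rewards from time $t$ onward may be added or multiplied,
\begin{equation}
\mathcal{R}^t_+=\sum_{k=t}^T R^k(s_k,a_k),\qquad
\mathcal{R}^t_\times=\prod_{k=t}^T R^k(s_k,a_k),
\end{equation}
and the controller maximizes the expectation of the result.
Yao and Sun~\cite{YS} consider the product for linear transitions with Gaussian noise and exponentiated quadratic rewards.
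Their main result is that the optimal policy is linear and the optimal value is a Gaussian function of the state, with coefficients given by a noise-dependent Riccati equation.
The precise statement is at the end of Sec.~\ref{sec_main}.

This is the risk-seeking case of linear exponential quadratic Gaussian control, first solved by Jacobson~\cite{Jacobson}.
The standard proof~\cite{Jacobson,YS} makes two matrix computations at each time: it completes a square to integrate out the noise, and then optimizes the resulting quadratic form over the action.
The shortest proof that we know is Whittle's~\cite{Whittle81,Whittle90}.
It first shows that a Gaussian integral is proportional to the extremum of its integrand, and then solves a deterministic quadratic problem in the noise and the action.
Related problems have been treated by a change of measure combined with completion of squares~\cite{Duncan}, or by entropy duality~\cite{Lleo}.
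In each of these approaches a quadratic optimization remains to be carried out.

The proof below has neither the noise integral nor the quadratic optimization to compute.
It writes one probability density in two ways.
The first expression is the function to be maximized, and the second displays its maximizer and its maximum.
Passing between them only requires checking that one covariance vanishes.

The ingredients are known.
Reading quadratic costs as Gaussian densities is the basis of control as inference~\cite{Toussaint,Hoffmann,Levine}, which descends from Kalman's duality~\cite{Kalman}, and the agreement of Gaussian maximization with marginalization is familiar in message passing~\cite{Loeliger}.
Three works are particularly close.
Mukadam \emph{et al.}~\cite{Mukadam} describe a duality between exponential quadratic control and inference.
Watson and Peters~\cite{Watson} use a regression coefficient as a feedback gain and relate added noise covariance to risk seeking.
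Ito and Kashima~\cite{Ito} solve a regularized problem and observe that the mean of its optimal policy agrees with the known risk-sensitive control.
The compact form of the Riccati equation that we reach is also known~\cite{Whittle90}.
Our contribution is to turn this point of view into a complete proof for the unregularized problem, consisting of a single regression.

Section~\ref{sec_crit} reduces optimality to a one-step identity.
Section~\ref{sec_sol} recalls the additive solution and proves that identity, which gives the multiplicative solution.
The passage from products to sums is treated in Sec.~\ref{sec_lim}, and Sec.~\ref{sec_con} concludes.

\section{An optimality criterion for multiplicative accumulations}
\label{sec_crit}

Fix an initial time $t$ and state $s_t$.
A policy chooses each $a_k\in\mathbb{R}^m$ as a measurable function of the history $(s_t,a_t,\dots,s_k)$ and, possibly, of an independent random seed.
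Later actions may thus react to later states, as they do in the Bellman recursion of Ref.~\cite{YS}.

Let the rewards be positive and bounded, and put $V_{T+1}=1$.
Suppose that, for $t\le k\le T$ and all $s,a$, we have a factorization
\begin{equation}
\label{crit}
R^k(s,a)\,\E\left[V_{k+1}(s_{k+1})\mid s_k=s,\,a_k=a\right]=V_k(s)\,\rho_k\big(a-\pi^*_k(s)\big)
\end{equation}
in terms of measurable functions, where $V_k$ is positive and bounded, and $\rho_k\le1$ with equality exactly at the origin.
For any policy, let $Y_k=V_k(s_k)\prod_{j=t}^{k-1}R^j(s_j,a_j)$.
Conditioning on the history up to $(s_k,a_k)$ gives
\begin{equation}
\E\,Y_{k+1}=\E\left[Y_k\,\rho_k\big(a_k-\pi^*_k(s_k)\big)\right]\le\E\,Y_k .
\end{equation}
Since $Y_k>0$, equality holds if and only if $a_k=\pi_k^*(s_k)$ almost surely.
Now $Y_t=V_t(s_t)$ and $Y_{T+1}=\mathcal{R}^t_\times$.
Hence Eq.~(\ref{crit}) implies that $V_t$ is the optimal value, and that a policy attains it exactly when it follows $\pi^*$ almost surely.

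\section{Exact solutions for sums and products of rewards}
\label{sec_sol}

\subsection{Linear transitions and Gaussian vectors}

The states lie in $\mathbb{R}^n$ and evolve by
\begin{equation}
\label{LT}
s_{k+1}=A_ks_k+B_ka_k+w_k,\qquad w_k\sim\mathcal{N}(0,\Sigma_k),
\end{equation}
with independent noises $w_k$.
The covariances $\Sigma_k$ may be singular.
The weights $U_k$ and $W_k$ below are symmetric positive definite matrices, as in Ref.~\cite{YS}.

A centered Gaussian vector is a linear image $FZ$ of a standard normal vector $Z$.
The only fact about it that we need is that, when its covariance $C=FF^\tp$ is invertible, it has the density
\begin{equation}
\label{gauss}
g_C(x)=|2\pi C|^{-1/2}\exp\left(-\tfrac12x^\tp C^{-1}x\right),
\end{equation}
where bars around a matrix denote its determinant.
This follows from rotation invariance: the rows of $C^{-1/2}F$ are orthonormal, so $C^{-1/2}FZ$ is standard normal, and we multiply it by $C^{1/2}$.
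Note that $g_C$ factorizes when $C$ is block diagonal.

\subsection{Sums of quadratic rewards}

For the rewards $-s^\tp U_ks-a^\tp W_ka$, the expectation of $\mathcal{R}^t_+$ is maximized by the linear quadratic regulator $a_k=K_k^+s_k$~\cite{KS}, where $\Phi^+_{T+1}=0$ and
\begin{equation}
\label{lqr}
K_k^+=(W_k-B_k^\tp\Phi^+_{k+1}B_k)^{-1}B_k^\tp\Phi^+_{k+1}A_k,\qquad
\Phi_k^+=A_k^\tp\Phi^+_{k+1}(A_k+B_kK_k^+)-U_k .
\end{equation}
We quote this only to identify a limit later. It plays no part in the next subsection.

\subsection{Products of exponentiated quadratic rewards}
\label{sec_main}

We now take $R^k(s,a)=\exp(-s^\tp U_ks-a^\tp W_ka)$ and establish Eq.~(\ref{crit}) by backward induction, with
\begin{equation}
\label{ansatz}
V_k(s)=D_k^{-1}\exp(-s^\tp P_ks),\qquad \pi^*_k(s)=K_ks,
\end{equation}
where $P_k$ is positive definite and $D_k>0$.
At $k=T$ it holds with $P_T=U_T$, $D_T=1$, $K_T=0$ and $\rho_T(u)=\exp(-u^\tp W_Tu)$.

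Let $k<T$. Write $P=P_{k+1}$ and drop the index $k$ from $A,B,U,W,\Sigma$.
The left side of Eq.~(\ref{crit}) is $D_{k+1}^{-1}e^{-s^\tp Us}q(a,As)$, where
\begin{equation}
\label{q}
q(a,x)=e^{-a^\tp Wa}\;\E\,e^{-(x+Ba+w)^\tp P(x+Ba+w)} .
\end{equation}

\emph{The function $q$ is a constant multiple of a density.}
Take independent vectors
\begin{equation}
\alpha\sim\mathcal{N}(0,\tfrac12W^{-1}),\qquad
w\sim\mathcal{N}(0,\Sigma),\qquad
\eta\sim\mathcal{N}(0,\tfrac12P^{-1}),
\end{equation}
which stand for the action, the noise and the next state, and run the transition backward:
\begin{equation}
X=\eta-B\alpha-w .
\end{equation}
Given $\alpha=a$ and $w$, the density of $X$ at $x$ is that of $\eta$ at $x+Ba+w$.
Averaging over $w$ and multiplying by the density of $\alpha$, we see that $(\alpha,X)$ has a joint density proportional to $q(a,x)$.

\emph{Regression factorizes this density.}
By independence,
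\begin{equation}
\label{M}
\E[\alpha X^\tp]=-\tfrac12W^{-1}B^\tp,\qquad
\E[XX^\tp]=\tfrac12M,\qquad
M\equiv P^{-1}+2\Sigma+BW^{-1}B^\tp ,
\end{equation}
and $M$ is positive definite.
So the residual $\varepsilon=\alpha+W^{-1}B^\tp M^{-1}X$ satisfies $\E[\varepsilon X^\tp]=0$.
The map $(\alpha,X)\mapsto(\varepsilon,X)$ is a shear, with Jacobian one.
Thus the Gaussian vector $(\varepsilon,X)$ has a density, and its covariance $\mathrm{diag}(C,\frac12M)$, where $C=\E[\varepsilon\varepsilon^\tp]$, must be invertible.
By Eq.~(\ref{gauss}), the density of $(\alpha,X)$ is therefore also $g_{M/2}(x)\,g_C(a+W^{-1}B^\tp M^{-1}x)$.
The two expressions are continuous, so they agree everywhere:
\begin{equation}
\label{key}
q(a,x)=q(0,0)\,e^{-x^\tp M^{-1}x}\,\rho_k\big(a+W^{-1}B^\tp M^{-1}x\big),\qquad
\rho_k(u)\equiv e^{-\frac12u^\tp C^{-1}u}.
\end{equation}
To find the constant, write the continuous density of $\eta-w$ at the origin in the same two ways, $\E\,g_{P^{-1}/2}(w)=g_{P^{-1}/2+\Sigma}(0)$.
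Dividing by $g_{P^{-1}/2}(0)$ gives $q(0,0)=|I+2\Sigma P|^{-1/2}$.

At $x=As$, Eq.~(\ref{key}) is exactly the required identity (\ref{crit}), with
\begin{equation}
\label{sol}
K_k=-W^{-1}B^\tp M^{-1}A,\qquad
P_k=U+A^\tp M^{-1}A,\qquad
D_k=D_{k+1}|I+2\Sigma P|^{1/2}.
\end{equation}
The matrix $P_k$ is visibly positive definite.
This completes the induction, and by Sec.~\ref{sec_crit} the problem is solved.

To express the answer in the variables of Ref.~\cite{YS}, put $\Phi_k=-P_k$ and $\Omega=-(P^{-1}+2\Sigma)^{-1}$.
Then $A+BK_k=(M-BW^{-1}B^\tp)M^{-1}A=-\Omega^{-1}M^{-1}A$.
Substituting $M^{-1}A=-\Omega(A+BK_k)$ into Eq.~(\ref{sol}) gives
\begin{equation}
\label{convert}
WK_k=B^\tp\Omega(A+BK_k),\qquad \Phi_k=A^\tp\Omega(A+BK_k)-U .
\end{equation}
The first equation can be solved for $K_k$, because $W-B^\tp\Omega B$ is positive definite.
We have proved the following statement.

\medskip
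\noindent\textbf{Theorem.}
\emph{Let $U_k,W_k$ be positive definite and $\Sigma_k$ positive semidefinite.
Set $\Phi_T=-U_T$, $D_T=1$, $K_T=0$ and, for $k<T$,}
\begin{align}
\Omega_{k+1}&=(I-2\Phi_{k+1}\Sigma_k)^{-1}\Phi_{k+1},\label{omega}\\
K_k&=(W_k-B_k^\tp\Omega_{k+1}B_k)^{-1}B_k^\tp\Omega_{k+1}A_k,\label{gain}\\
\Phi_k&=A_k^\tp\left[\Omega_{k+1}+\Omega_{k+1}B_k(W_k-B_k^\tp\Omega_{k+1}B_k)^{-1}B_k^\tp\Omega_{k+1}\right]A_k-U_k,\label{ric}\\
D_k&=D_{k+1}\,|I-2\Sigma_k\Phi_{k+1}|^{1/2}.\label{const}
\end{align}
\emph{All the inverses exist and every $\Phi_k$ is negative definite.
For every initial time $t$, initial state $s_t$ and policy,}
\begin{equation}
\E\exp\left[-\sum_{k=t}^T\left(s_k^\tp U_ks_k+a_k^\tp W_ka_k\right)\right]\le\frac1{D_t}\exp(s_t^\tp\Phi_ts_t),
\end{equation}
\emph{with equality if and only if $a_k=K_ks_k$ almost surely for all $t\le k\le T$.}
\medskip

For invertible $\Sigma_k$, Eqs.~(\ref{omega}) and (\ref{const}) read $\Omega_{k+1}=\Sigma_k^{-1}(\Sigma_k^{-1}-2\Phi_{k+1})^{-1}\Phi_{k+1}$ and $(D_{k+1}/D_k)^2=|\Sigma_k^{-1}|/|\Sigma_k^{-1}-2\Phi_{k+1}|$.
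These are the formulas of Ref.~\cite{YS}.
So are Eqs.~(\ref{gain}) and (\ref{ric}), once a transpose omitted there is restored on the last factor $B_k$ of each.

\subsection{The noise-free case: $\Sigma_k=0$}
\label{sec_free}

The proof never inverts $\Sigma_k$, so vanishing noise is a case of the theorem.
There $\Omega_{k+1}=\Phi_{k+1}$, and Eqs.~(\ref{gain}) and (\ref{ric}) become Eq.~(\ref{lqr}).
Moreover, Eqs.~(\ref{M}) and (\ref{sol}) invert only positive definite matrices, so the gains are continuous in the covariances.
Hence $K_k\to K_k^+$ when all the covariances tend to zero.

\section{Additive scheme as a limit}
\label{sec_lim}

Yao and Sun also argue that additive problems can be approximated by multiplicative ones, first in the linear model and then for every reward bounded above.
The first assertion follows at once from Eq.~(\ref{sol}). The second needs a further hypothesis.

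\subsection{Rescaling in the linear model}

For $\kappa>0$, replace every $(U_k,W_k,\Sigma_k)$ by $(\kappa U_k,\kappa W_k,\Sigma_k/\kappa)$.
By backward induction in Eqs.~(\ref{M}) and (\ref{sol}), each $P_k$ is multiplied by $\kappa$, each $M$ is divided by $\kappa$, and each $K_k$ is unchanged.
This is the scaling invariance of Ref.~\cite{YS}.
Together with Sec.~\ref{sec_free}, it gives
\begin{equation}
K_k[\kappa U,\kappa W,\Sigma]=K_k[U,W,\kappa\Sigma]\longrightarrow K_k^+\qquad(\kappa\to0^+).
\end{equation}

\subsection{General processes}

Consider any MDP whose additive rewards $R^k$ are bounded above, and the multiplicative rewards $\exp(\kappa R^k)$.
Subtracting constants changes neither set of optimal policies, so we may assume $G\equiv\mathcal{R}^t_+\le0$.
Suppose that $\pi_\kappa$ maximizes $\E^\pi e^{\kappa G}$ and that $\E^{\pi_\kappa}G^2<\infty$.
Since $1+y\le e^y\le1+y+y^2/2$ for $y\le0$, every policy $\pi$ satisfies
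\begin{equation}
1+\kappa\,\E^\pi G\le\E^\pi e^{\kappa G}\le\E^{\pi_\kappa}e^{\kappa G}
\le1+\kappa\,\E^{\pi_\kappa}G+\frac{\kappa^2}{2}\,\E^{\pi_\kappa}G^2 .
\end{equation}
This gives a rigorous form of the Taylor argument of Ref.~\cite{YS}:
\begin{equation}
0\le\sup_\pi\E^\pi G-\E^{\pi_\kappa}G\le\frac\kappa2\,\E^{\pi_\kappa}G^2 .
\end{equation}
If $\kappa\,\E^{\pi_\kappa}G^2\to0$, as it does for bounded rewards, the additive value of $\pi_\kappa$ tends to the optimum.
If in addition every maximizing sequence of the additive problem converges to one policy, in a given topology, then $\pi_\kappa$ converges to that policy.

An upper bound on the rewards alone is not enough.
Let a single action $a\ge0$ be chosen, and let the only reward be the next state $s\le1$.
For $a\le1$, let $s=-1-2a$.
For $a>1$, let $s=-3a$ with probability $1/a$ and $s=a^{-1/2}$ otherwise.
Every $a>1$ has $\E s\le-2$, so the unique additive optimum is $a=0$, with value $-1$.
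For any $\kappa>0$, the function $f(a)=\E e^{\kappa s}$ is continuous, is less than $1$ on $[0,1]$, and tends to $1$ as $a\to\infty$.
For large $a$, however,
\begin{equation}
f(a)\ge(1-a^{-1})(1+\kappa a^{-1/2})>1 .
\end{equation}
So $f$ has maximizers, all of them exceed $1$, and each loses at least $1$ in additive value, however small $\kappa$ is.
Subtracting from $s$ an independent uniform variable on $[0,1]$ gives the transition a density and changes neither set of maximizers.

Finally, if the reward may be chosen freely, no limit is needed.
Any deterministic Markov policy $\pi$, in particular an additive optimum, is exactly optimal for the multiplicative rewards $\exp(-\|a-\pi_k(s)\|^2)$.
It is likewise optimal for the additive rewards $-\|a-\pi_k(s)\|^2$, so in this unrestricted sense each scheme contains the other.

\section{Conclusion}
\label{sec_con}

The exact solution for multiplicative Gaussian rewards follows from the single factorization (\ref{key}), which is the regression of a random action on the backward transition.
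It also explains the form of the answer: the noise enters the policy only through $M=P^{-1}+2\Sigma+BW^{-1}B^\tp$ because the covariances of independent vectors add.
The argument relies on the rewards being proportional to Gaussian densities.
It therefore covers the whole exactly solvable model of Ref.~\cite{YS}, but not the risk-averse sign of the exponent, which Refs.~\cite{Jacobson,Whittle81} also treat.

\end{document}
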